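# An Extraction Floor for Product-Basis Readout of Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

One measurement basis resolves at most half of the directions of a fully expressive variational quantum circuit. We ask how small this fraction can become for other circuits, when each qubit is measured separately. We give three results, each for every pure state on any number $N$ of qubits. First, a generic product basis resolves at least one third of the rank of the quantum Fisher information matrix, whatever the ansatz. This constant is sharp. It rises to one half unless the state has a tensor factor fixed by the spin flip. Second, two generic product bases miss exactly $2^t-1$ directions, where $t$ counts the indecomposable factors of this kind. Three miss none. Third, the state is the unique ground state of a sum of five operators, each diagonal in a product basis. Five local settings therefore determine it among all mixed states. If it is genuinely multipartite entangled, they also witness this, improving the general bound of $2N-1$ settings.

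## 1 Introduction

A variational quantum circuit (VQC) is trained through its readout. The rank of the quantum Fisher information matrix (QFIM) counts the directions in which the state can move, but the optimiser sees only those that change the measured statistics.

Seksaria, Desu, and Prabhakar [1] call the visible share the extraction ratio. They show that for a fully expressive ansatz, a single basis can reach $1/2$ and no more. This is a ceiling, and it concerns one kind of ansatz. We ask whether there is also a floor, or whether a structured ansatz can hide almost all of its directions from every product basis.

We answer this question and draw a further consequence from the proof.

**Extraction.** There is a floor, and it is exactly $1/3$. The only obstruction to $1/2$ is a tensor factor invariant under the spin flip. For the nine ansatz families of [1], at generic angles and readout axes, $1/2$ is a lower bound at every size and depth (Sec. 2).

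**Blind directions.** The floor follows from an exact count of the directions that several readouts all miss. The count holds for every state, including symmetric states and code states. We obtain it by degenerating the state to one explicit operator (Secs. 3 and 4).

**Certification.** The same degeneration gives a global statement. Every pure target has a cost function, measurable in five product bases, whose only minimiser among all density matrices is the target (Sec. 5).

## 2 Extraction

A generic product basis always resolves a constant fraction of the QFIM rank. This section identifies the obstruction to $1/2$ and derives the floor from a count of blind directions.

### 2.1 Motivation

With entangled measurements, randomness supplies a floor. The classical Fisher matrix of a Haar-random basis averages to half the QFIM [2], and Ait Haddou [3] finds the distribution of this fraction for Haar-random states and tangents. Xiao, Yang, and Zhu [4] and Li and Liu [5] show that a constant number of unrestricted bases retains a constant fraction of the QFIM.

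A product basis has only $2N$ parameters, so these arguments do not apply. The usual reconstruction schemes take $2N+1$ product bases or more [6]. Verdeil and Deville [7] study four product bases numerically. Feng et al. [8] prove that two suffice for certain sparse states, and test others numerically. We know of no earlier bound on the number of product bases that is independent of $N$ and holds at every state.

### 2.2 Setup and notation

We label the qubits by $q\in[N]=\{0,\dots,N-1\}$. A *readout* is a tuple $a=(a_q)$, where $a_q$ is a non-zero traceless Hermitian operator on qubit $q$. We write
$$
a^S=\prod_{q\in S}a_q,\qquad \mathcal D_a=\operatorname{span}_{\mathbb R}\{a^S:S\subseteq[N]\}.
$$
Thus $\mathcal D_a$ consists of the Hermitian operators diagonal in the product eigenbasis of $a$.

Fix a differentiable pure-state ansatz and a parameter point, with output $\psi=\psi(\boldsymbol\theta)$ and QFIM $F\ne0$. The space
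$$
V=\operatorname{span}_{\mathbb R}\{(I-|\psi\rangle\langle\psi|)\,\partial_\mu\psi\}
$$
has real dimension $\operatorname{rank}F$.

**Definition 1 (Blind space and extraction ratio).** The blind space of $a$ is
$$
K_a=\{v:\ \langle\psi|v\rangle=0,\ \ \operatorname{Re}\langle v|D|\psi\rangle=0\text{ for all }D\in\mathcal D_a\}.
$$
The resolved rank is $r(a)=\dim V-\dim(V\cap K_a)$, and the extraction ratio is $\rho(a)=r(a)/\operatorname{rank}F$.

Equivalently, $r(a)$ is the rank of the Jacobian $\partial_\mu\langle a^S\rangle$. When every outcome has positive probability, it is the rank of the classical Fisher matrix. The formula in [1] divides the number of observables by the orbit dimension. It agrees with Definition 1 for a fully expressive ansatz in a generic basis, but it exceeds one for small orbits such as that of the XY chain.

Taking real orthogonal complements gives, for any list of readouts,
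$$
\dim(K_a\cap K_{a'}\cap\cdots)=2^{N+1}-1-\dim(\mathcal D_a\psi+\mathcal D_{a'}\psi+\cdots).\tag{1}
$$

*Generic* means outside a set of measure zero, which may depend on $\psi$ and $V$. A non-zero real-analytic function on a connected manifold is generically non-zero [9]. We use two consequences.

- A matrix with analytic entries generically has its maximum rank. In particular, the generic value of Eq. (1) is its minimum.
- Every diagonal entry of a fixed non-zero operator is non-zero in a generic product basis, because product projectors span all operators. In particular, all amplitudes of $\psi$ are generically non-zero, and then $\dim\mathcal D_a\psi=2^N$.

### 2.3 Spin flip

The spin flip [10] is the antiunitary map $\Theta\psi=Y^{\otimes N}\bar\psi$. It satisfies $\Theta^2=(-1)^N$ and $\Theta a^S=(-1)^{|S|}a^S\Theta$. A state $\chi$ is *flip-invariant* if $\Theta\chi\propto\chi$.

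A state is *prime* if it is not a tensor product across any bipartition of its qubits. One-qubit states are prime. Every pure state factorises uniquely into primes, up to phases.

**Definition 2 (Flip number).** The flip number $t=t(\psi)$ is the number of flip-invariant prime factors of $\psi$.

Product states have $t=0$. A GHZ state has $t=0$ for odd $N$ and $t=1$ for even $N$. A product of $k$ Bell pairs has $t=k$.

**Proposition 1 (Shared blind directions).** *For generic $a$ and $a'$, $\dim(K_a\cap K_{a'})\ge2^t-1$.*

*Proof.* Let $\chi$ be a flip-invariant factor on $n$ qubits. Choose its phase so that $\Theta\chi=\chi$. Then $\Theta^2=1$, and
$$
\{v:\Theta v=-v,\ \langle\chi|v\rangle=0\}
$$
has real dimension $2^n-1$. For odd $|S|$, the spin flip gives $\langle\chi|a^S|\chi\rangle=0$, so $a^S\chi$ lies in this space. These vectors span $2^{n-1}$ dimensions, and so do the corresponding vectors for $a'$. The two spans must meet. Hence there is a non-zero $\chi'\perp\chi$ in $\mathcal D_a\chi\cap\mathcal D_{a'}\chi$.

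For a non-empty set $J$ of flip-invariant prime factors, let $\psi_J$ be $\psi$ with each $\chi\in J$ replaced by $\chi'$. These $2^t-1$ vectors are orthogonal to each other and to $\psi$, and they lie in $\mathcal D_a\psi\cap\mathcal D_{a'}\psi$. Inner products within $\mathcal D_a\psi$ are real, since the elements of $\mathcal D_a$ commute. Therefore $i\psi_J\in K_a$, and likewise $i\psi_J\in K_{a'}$. ∎

### 2.4 The floor

These are the only directions that two generic readouts miss, and a third readout sees them all. Sec. 4 proves the following count.

**Theorem 1 (Blind directions).** *For every pure state $\psi$ of $N$ qubits and generic readouts $a,a',a''$,*
$$
\dim(K_a\cap K_{a'})=2^{t}-1,\qquad K_a\cap K_{a'}\cap K_{a''}=0 .
$$

**Theorem 2 (Extraction floor).** *For every ansatz and every parameter point, a generic readout satisfies*
$$
r(a)\ \ge\ \max\left\{\frac{\operatorname{rank}F}{3},\ \frac{\operatorname{rank}F-2^t+1}{2}\right\}.
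$$
*In particular $\rho\ge1/3$, and $\rho\ge1/2$ if $t=0$. Neither constant can be improved, even by choosing the best readout.*

*Proof.* Let $r$ be the generic value of $r(a)$, which is also its maximum. Each generic blind space meets $V$ in codimension $r$. Theorem 1 therefore gives $\dim V-2r\le2^t-1$ and $\dim V-3r\le0$.

For sharpness, take $k$ Bell pairs and apply a trainable $SU(2)$ gate to one qubit of each. The QFIM rank is $3k$. In any product basis the pairs are independent and the one-qubit marginals are uniform. The outcome distribution then depends on only $k$ correlations, so $\rho\le1/3$. A fully expressive ansatz has $\rho\le1/2$ [1]. ∎

**Corollary 1 (Analytic ansätze).** *Suppose an ansatz is analytic on a connected parameter space and outputs at least one state with $t=0$. Then, at generic parameters, one generic readout has $\rho\ge1/2$, and two resolve the whole QFIM rank.*

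*Proof.* Let $\omega_S$ be the reduced state on $S$. We have $t\ge1$ exactly when some non-empty $S$ has $\operatorname{tr}(\omega_S\,\Theta\omega_S\Theta^{-1})=1$. Each of these analytic equations fails at one parameter point, so it fails generically. Theorems 1 and 2 then apply with $t=0$. ∎

All nine families in Table 1 of [1] output $|0\cdots0\rangle$ at zero angles. The corollary covers them at every $N$ and every depth.

## 3 Prime states

This section reduces rank computations at a prime state to computations at one fixed operator.

### 3.1 Degeneration

We identify a vector $\chi$ with the polynomial $\chi(z)=\sum_x\chi_x\prod_qz_q^{x_q}$. The unnormalised $W$ state $|W\rangle$ is then
$$
E=z_0+\dots+z_{N-1}.
$$
Chen and Chen [11] showed that local invertible operations bring every genuinely entangled state arbitrarily close to the $W$ state. We need a two-sided version. Our operators transform by conjugation, so the bra must converge under the inverse operations. This is where the spin flip enters.

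**Lemma 1 (Degeneration).** *Let $\chi$ be prime and not flip-invariant. Then*
$$
\Omega=|W\rangle\langle1\cdots1|
$$
*is a limit of operators $\lambda\,g|\chi\rangle\langle\chi|g^{-1}$, with $\lambda\in\mathbb C\setminus\{0\}$ and $g=\bigotimes_qg_q$ invertible.*

*Proof.* For $N=1$ a unitary suffices, so let $N\ge2$. The polynomial $\chi$ has degree one in every variable, since otherwise a qubit would split off. Its factors therefore use disjoint variables, and primality makes it irreducible.

Put $\tilde\chi=\Theta\chi$. It has degree at most one in each variable and is not proportional to $\chi$, so $\chi$ does not divide it. Nor does $\chi$ divide any $\partial_q\chi$. By the Nullstellensatz, some $w\in\mathbb C^N$ has
$$
\chi(w)=0,\qquad\tilde\chi(w)\prod_q\partial_q\chi(w)\ne0 .
$$
The substitution $z_q\mapsto w_q+\tau z_q/\partial_q\chi(w)$ is a product $g_\tau$ of invertible one-qubit maps. As $\tau\to0$,
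$$
\tau^{-1}g_\tau\chi\to|W\rangle,\qquad g_\tau\tilde\chi\to\tilde\chi(w)\,|0\cdots0\rangle .
$$

The bilinear form $B(u,v)=u^{\mathsf T}Y^{\otimes N}v$ satisfies $B(gu,gv)=B(u,v)\prod_q\det g_q$, and $\langle\chi|=\pm B(\tilde\chi,\cdot)$. Hence $\langle\chi|g_\tau^{-1}$ is proportional to $B(g_\tau\tilde\chi,\cdot)$. This tends to a non-zero multiple of $\langle1\cdots1|$. ∎

We compute at $\Omega$ in the ring $\mathcal R=\mathbb C[z]/(z_0^2,\dots,z_{N-1}^2)$. The operator $\zeta_q=|1\rangle\langle0|_q$ is multiplication by $z_q$. Its adjoint $\partial_q$ deletes $z_q$ from a monomial, and kills monomials without it. The bra $\langle1\cdots1|$ extracts the coefficient of $z_0\cdots z_{N-1}$, which we call $\operatorname{top}$. We write $E_q=E-z_q$.

### 3.2 Conditioning

A flip-invariant state falls under Lemma 1 after one qubit is measured. The primality part of the next lemma is due to Zwerger et al. [12].

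**Lemma 2 (Conditioning).** *Let $\chi$ be prime on at least two qubits. If any chosen qubit is measured along a generic axis, both conditional states are prime and not flip-invariant.*

*Proof.* Write $\chi=|0\rangle\chi_0+|1\rangle\chi_1$. By primality, $\chi_0$ and $\chi_1$ are linearly independent. It suffices to treat $\chi_0+s\chi_1$ for generic $s\in\mathbb C$.

Suppose this vector is a product across a fixed cut for infinitely many $s$. Its $2\times2$ minors then vanish identically, so $\chi_0$, $\chi_1$ and their sum are all products. This forces $\chi_0$ and $\chi_1$ to share a factor on one side of the cut. That factor splits off $\chi$, a contradiction.

Flip invariance is the equation $(\Theta\chi_0+\bar s\,\Theta\chi_1)\wedge(\chi_0+s\chi_1)=0$. If it held identically, $\Theta\chi_0$ would be parallel to both $\chi_0$ and $\chi_1$. It therefore fails generically. ∎

## 4 Blind directions

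This section proves Theorem 1. We take the second readout close to the first, which turns the count into the rank of one symmetric matrix.

### 4.1 Tilt matrix

Let $a'=a+\epsilon b$, with each $b_q$ traceless and Hermitian. The derivative of $(a')^T$ at $\epsilon=0$ is $\dot a^T=\sum_{q\in T}b_qa^{T\setminus q}$. For $S,T\subseteq[N]$, define
$$
Q_{ST}=2\operatorname{Im}\langle a^S\dot a^T\rangle=-i\sum_{q\in S\cap T}\big\langle[a_q,b_q]\,a^{S\setminus q}a^{T\setminus q}\big\rangle,\tag{2}
$$
with expectations taken in $\psi$. This *tilt matrix* is real and symmetric, and its row and column indexed by $\emptyset$ vanish. Let $\nu(\psi)$ be its minimum nullity over $(a,b)$, which is also its generic nullity.

Take $(a,b)$ generic. The space $\mathcal D_a\psi+\mathcal D_{a'}\psi$ contains the vectors $\epsilon^{-1}((a')^T-a^T)\psi$, which tend to $\dot a^T\psi$. The functionals $u\mapsto2\operatorname{Im}\langle\psi|a^S|u\rangle$ vanish on $\mathcal D_a\psi$ and take the values $Q_{ST}$ on these limits. For small $\epsilon\ne0$, the space therefore has dimension at least $2^N+\operatorname{rank}Q$. By Eq. (1), a generic pair of readouts satisfies
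$$
\dim(K_a\cap K_{a'})\le\nu(\psi)-1.\tag{3}
$$

### 4.2 Two readouts

**Proposition 2 (Tilt nullity).** *Every pure state has $\nu(\psi)\le2^{t(\psi)}$.*

*Proof.* We treat the two kinds of prime state, then products.

*Prime and not flip-invariant.* Consider the minor of $Q$ on non-empty sets. It is a polynomial in $a$, $b$ and the operator $|\psi\rangle\langle\psi|$, homogeneous in the last. It is unchanged when all three are conjugated by a product of invertible one-qubit matrices.

Suppose it vanishes for all traceless Hermitian $a_q,b_q$. It then vanishes for all traceless complex $a_q,b_q$. By Lemma 1, it still does so when $|\psi\rangle\langle\psi|$ is replaced by $\Omega$ in the last expression of Eq. (2). At $\Omega$, choose
$$
a_q=\zeta_q,\qquad b_q=ic_q\big(\tfrac12Z_q+\zeta_q^\dagger\big),
$$
with $c_q\in\mathbb C$. Then $-i[a_q,b_q]=c_q(\zeta_q-Z_q)$. On one qubit, $\langle1|(\zeta-Z)=\langle0|+\langle1|$. Applying this bra to qubit $q$ of $|W\rangle$ leaves $1+E_q$. Hence
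$$
Q_{ST}=\operatorname{top}\big(z^S\,\mathcal Lz^T\big),\qquad\mathcal L=\sum_qc_q(1+E_q)\,\partial_q.\tag{4}
$$
The pairing $(f,f')\mapsto\operatorname{top}(ff')$ on $\mathcal R$ is non-degenerate, so $\operatorname{rank}Q=\operatorname{rank}\mathcal L$. Appendix A shows that this rank is at least $2^N-1$ for generic $c$. The minor is then non-zero, a contradiction. Thus $\nu=1$.

*Prime and flip-invariant.* Here $N\ge2$. Take $a_0$ generic and $b_0=0$, and view $Q$ as a bilinear form on $\mathcal D_a$. The two eigenprojectors of $a_0$ split it into two blocks. These are the tilt matrices of the conditional states, weighted by their probabilities. By Lemma 2 and the first case, each has generic nullity one. Thus $\nu\le2$.

*Products.* Let $\psi=\chi_1\otimes\chi_2$, with generic $(a,b)$ on each factor. Multiply the second factor's $b$ by a real number $s$. Eq. (2) gives
$$
Q=Q_1\otimes\Gamma_2+s\,\Gamma_1\otimes Q_2,\qquad(\Gamma_j)_{ST}=\langle\chi_j|a^Sa^T|\chi_j\rangle .
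$$
Each $\Gamma_j$ is positive definite, because no amplitude vanishes. A congruence makes $\Gamma_j$ the identity and $Q_j$ diagonal. The matrix $Q$ is then diagonal, with entries $\lambda_k+s\mu_l$. For generic $s$ such an entry vanishes only if $\lambda_k=\mu_l=0$. Hence $\nu(\psi)\le\nu(\chi_1)\nu(\chi_2)$, and induction on the number of factors gives the bound. ∎

Propositions 1 and 2, with Eq. (3), prove the first equation of Theorem 1. They also show that the vectors $i\psi_J$ form a real basis of $K_a\cap K_{a'}$.

### 4.3 Three readouts

Fix a generic pair $a,a'$. For a prime factor $\chi$ on the qubit set $U$, let $\Pi_\chi=|\chi\rangle\langle\chi|\otimes I$. For any third readout $a''$,
$$
\Pi_\chi\,(a'')^S\psi=\big\langle(a'')^{S\cap U}\big\rangle\,(a'')^{S\setminus U}\psi .
$$
Thus $\Pi_\chi$ preserves $\mathcal D_{a''}\psi$. It is Hermitian and fixes $\psi$, so it also preserves $K_{a''}$.

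Products of the projectors $\Pi_\chi$ and $I-\Pi_\chi$ isolate each $\psi_J$. If a non-zero real combination of the $i\psi_J$ lies in $K_{a''}$, then some single vector $v=i\psi_J$ does too. The non-zero operator $|v\rangle\langle\psi|+|\psi\rangle\langle v|$ then has zero diagonal in the basis $a''$. This fails for generic $a''$, and there are finitely many $J$. The proof of Theorem 1 is complete. ∎

Appendix B gives an independent proof for three readouts that works in any local dimension.

## 5 Certification

Theorem 1 compares a state with nearby pure states. This section shows that five suitably chosen readouts separate it from every other density matrix.

### 5.1 Motivation

Tóth and Gühne [13] witness GHZ and cluster states with two local settings. Li et al. [14] verify every bipartite pure state with two. For an arbitrary genuinely entangled pure state of $N$ qubits, the best witness we know uses $2N-1$ settings. It is due to Gühne, Lu, Gao, and Pan [15], who improved on the $N^2-N+1$ of [11].

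A related line of work minimises the number of copies. Single-qubit measurements efficiently certify almost all pure states [16, 17]. Gupta, He, and O'Donnell [18] certify every pure state, with each measurement axis depending on earlier outcomes. Our settings depend on the target but not on any outcome.

**Theorem 3 (Five readouts).** *For every pure state $\psi$ of $N$ qubits, there are five readouts $a^{(j)}$ and operators $D_j\in\mathcal D_{a^{(j)}}$ such that $h=D_1+\dots+D_5$ satisfies*
$$
h\psi=0,\qquad h\succeq I-|\psi\rangle\langle\psi| .
$$

Any density matrix with the same five outcome distributions therefore equals $|\psi\rangle\langle\psi|$. If $\psi$ is prime and $N\ge2$, its largest fidelity $\alpha$ with a biseparable state is below one. Then $h-(1-\alpha)I$ is a five-setting witness of genuine multipartite entanglement.

The number five cannot be lowered to two for $N\ge3$. On each qubit, two axes can be rotated into the $xz$ plane. The operator $h$ becomes real, and so does its unique ground state. States that are real in some local frame form a set of dimension at most $2^N-1+2N$, which is less than $2^{N+1}-2$.

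### 5.2 Independent groups

The schemes with $2N+1$ settings change the axis of one qubit at a time. We tilt many qubits together, so we need their signals to be linearly independent.

Let $\chi$ be prime. Take a generic product basis as the computational basis, and put $\sigma_q=|0\rangle\langle1|_q$. For a complex function $\kappa$ of the bits $x_{>q}$, define
$$
(A_q\kappa)(x)=(-1)^{x_q}\,\kappa(x_{>q})\,\chi_{x^{q\to1}}\,\overline{\chi_{x^{q\to0}}},\tag{5}
$$
where $x^{q\to j}$ is $x$ with bit $q$ set to $j$. A set $G$ of qubits is *independent* if the map $(\kappa_q)_{q\in G}\mapsto\sum_{q\in G}A_q\kappa_q$ is injective. A single qubit is independent, since no amplitude vanishes.

**Proposition 3 (Two groups).** *In a generic product basis, the qubits of a prime state split into at most two independent sets.*

*Proof.* We first show that $\{1,\dots,N-1\}$ is independent if $\chi$ is not flip-invariant. After Walsh–Hadamard transforms, and up to a constant, the map has matrix
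$$
R_{S,(q,T)}=\mathbf 1[q\in S]\,\big\langle\sigma_q\,a^{S\setminus q}a^T\big\rangle,\qquad q\ge1,\quad T\subseteq\{q+1,\dots,N-1\}.
$$
As the basis varies, $(a_q,\sigma_q)$ runs over the $SU(2)$ conjugates of $(Z,|0\rangle\langle1|)$.

Suppose the columns are dependent in every basis. Since $SU(2)$ is Zariski dense in $SL_2(\mathbb C)$, they are dependent for all complex conjugations as well. By Lemma 1, the same holds with $\Omega$ in place of $|\chi\rangle\langle\chi|$.

Rescaling $a_q$ or $\sigma_q$ only rescales rows and columns. For $\tau\ne0$, the pair $(\zeta+\tau Z,\zeta)$ is a rescaled conjugate of $(Z,|0\rangle\langle1|)$, as one sees in an eigenbasis of $\zeta+\tau Z$ that starts with $|1\rangle$. Letting $\tau\to0$, the columns remain dependent at $a_q=\sigma_q=\zeta_q$.

At that point $R_{S,(q,T)}=\operatorname{top}(z^Sz^TE_q)$. A dependence is therefore an identity in $\mathcal R$,
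$$
\sum_{q\ge1}\kappa_q\,(E-z_q)=0,
$$
where $\kappa_q$ involves only the variables $z_{>q}$. The coefficient of $z_0$ gives $\sum_q\kappa_q=0$, and so $\sum_qz_q\kappa_q=0$. Every monomial of $z_q\kappa_q$ has lowest variable $z_q$. All $\kappa_q$ must vanish, a contradiction.

Now let $\chi$ be any prime state. For $N\le2$, use singletons. For $N\ge3$, use
$$
G_1=\{1,\dots,N-2\},\qquad G_2=\{0,N-1\}.
$$
Fixing $x_{N-1}$ turns a dependence on $G_1$ into a dependence for a conditional state. Lemma 2 and the first part exclude it.

For $G_2$, sum a dependence over $x_0$. This removes the $A_0$ term and leaves
$$
\kappa_{N-1}\,\big\langle I\otimes|x'\rangle\langle x'|\otimes\sigma_{N-1}\big\rangle=0,\qquad x'=(x_1,\dots,x_{N-2}),
$$
where $\kappa_{N-1}$ is a scalar. Suppose these expectations vanish in every product basis. The conjugates of $\sigma_{N-1}$ span the traceless matrices, so the reduced state on qubits $1,\dots,N-1$ has the form $\omega'\otimes I/2$. Its rank is at most two, since only one qubit was traced out. Then $\omega'$ is pure, contradicting primality. Generically, therefore, $\kappa_{N-1}=0$, and then $\kappa_0=0$. ∎

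### 5.3 Separated tilts

We now choose the readouts for a prime state $\chi$. The first is the basis of Proposition 3. Put $\epsilon_q=\epsilon^{q+1}$, with $0<\epsilon<1$. For each of the two groups $G$ and each $u\in\{1,i\}$, a further readout applies
$$
U_{G,u}=\prod_{q\in G}\exp\big(\epsilon_q(u\sigma_q-\bar u\sigma_q^\dagger)\big)\tag{6}
$$
before measuring. The proof controls coherences one qubit at a time, as in [18], with the separation of scales taking the place of adaptivity.

**Proposition 4 (Stability).** *For sufficiently small $\epsilon$ there is a constant $\Lambda$ such that every density matrix $\omega$ satisfies*
$$
1-\langle\chi|\omega|\chi\rangle\le\Lambda\eta,
$$
*where $\eta$ is the largest absolute difference between an outcome probability of $\omega$ and that of $\chi$ in these readouts.*

*Proof.* Implicit constants depend only on $\chi$ and the first basis, not on $\epsilon$ or $\omega$. By enlarging $\Lambda$, we may assume $\eta<\frac12\min_x|\chi_x|^2$. Define
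$$
C_{xy}=\frac{\omega_{xy}}{\sqrt{\omega_{xx}\omega_{yy}}}\,\frac{|\chi_x\chi_y|}{\chi_x\bar\chi_y},\qquad\Delta_{xy}=(C_{xy}-1)\,\chi_x\bar\chi_y .
$$
Then $\omega-|\chi\rangle\langle\chi|=\Delta+O(\eta)$. The matrix $C$ is positive semidefinite with unit diagonal, so $C_{xy}=\langle e_x|e_y\rangle$ for some unit vectors $e_x$. Put
$$
\delta_q=\max\{|C_{xy}-1|:x_{>q}=y_{>q}\},\qquad m=\max_{q\in[N]}\epsilon_q\delta_q .
$$
We have $0=\delta_{-1}\le\delta_0\le\cdots\le\delta_{N-1}$. It suffices to show that $m=O(\eta)$.

*The coherences are nearly constant on blocks.* Let $x,x'$ agree on all qubits $\ge q$, and let $y$ agree with them on all qubits $>q$. Then
$$
C_{x'y}-C_{xy}=(C_{x'x}-1)+\langle e_{x'}-e_x|e_y-e_x\rangle .
$$
Since $\|e_{x'}-e_x\|^2\le2\delta_{q-1}$ and $\|e_y-e_x\|^2\le2\delta_q$, the modulus is at most $3\sqrt{\delta_{q-1}\delta_q}$. This is at most $3\sqrt\epsilon\,m/\epsilon_q$. The same bound applies to the second index.

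For each value of $x_{>q}$, pick one pair $x,y$ with these upper bits and with $x_q=1$, $y_q=0$. Set $\kappa_q(x_{>q})=C_{xy}-1$ for that pair. Every such pair then satisfies
$$
\epsilon_q\,|C_{xy}-1-\kappa_q(x_{>q})|\le6\sqrt\epsilon\,m.\tag{7}
$$
A pair counted in $\delta_q$ either differs at $q$ or is counted in $\delta_{q-1}$, and $\epsilon_q\delta_{q-1}\le\epsilon m$. Hence
$$
m\le\max_q\epsilon_q\|\kappa_q\|_\infty+6\sqrt\epsilon\,m.\tag{8}
$$

*The readouts determine the block values.* Each diagonal entry of $U_{G,u}\Delta U_{G,u}^\dagger$ is $O(\eta)$. Expand it in the variables $\epsilon_q$. The constant term vanishes.

A term of degree $k\ge2$ whose highest qubit is $q$ involves only entries $\Delta_{xy}$ with $x_{>q}=y_{>q}$. Its monomial is at most $\epsilon_q\epsilon^{k-1}$. Summing the exponential series bounds all these terms by $O(\epsilon m)$.

The linear term at outcome $x$ is
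$$
2\operatorname{Re}\Big(u\sum_{q\in G}\epsilon_q(-1)^{x_q}\Delta_{x^{q\to1},\,x^{q\to0}}\Big).
$$
Using both values of $u$, and then Eqs. (5) and (7), gives
$$
\sum_{q\in G}A_q(\epsilon_q\kappa_q)=O(\sqrt\epsilon\,m+\eta).
$$
By independence, $\epsilon_q\|\kappa_q\|_\infty=O(\sqrt\epsilon\,m+\eta)$ for every $q$. Eq. (8) now gives $m=O(\sqrt\epsilon\,m+\eta)$.

For a small fixed $\epsilon$ we obtain $m=O(\eta)$. All entries of $\Delta$ are then $O(\epsilon^{-N}\eta)$, which proves the claim. ∎

*Proof of Theorem 3.* First let $\chi$ be prime. Let $\mathcal K$ be the convex hull of the operators $\pm(\Pi-\langle\chi|\Pi|\chi\rangle I)$, where $\Pi$ runs over the outcome projectors of the five readouts. Proposition 4 says that
$$
\min_\omega\ \max_{k\in\mathcal K}\ \operatorname{tr}\big[(\Lambda k-I+|\chi\rangle\langle\chi|)\,\omega\big]\ge0 .
$$
By the minimax theorem, some $h=\Lambda k$ satisfies $h\succeq I-|\chi\rangle\langle\chi|$. Since $\langle\chi|h|\chi\rangle=0$, also $h\chi=0$.

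For a general state, run the five readouts on all prime factors in parallel and add their operators $h$. The projectors $\Pi_\chi$ commute, so $\sum_\chi(I-\Pi_\chi)\succeq I-|\psi\rangle\langle\psi|$. ∎

## 6 Conclusion

No pure-state ansatz can hide more than two thirds of its QFIM rank from a generic product basis (Theorem 2). It can hide more than half only if the state has a flip-invariant factor. Without such a factor two generic readouts resolve every direction, and three always do (Theorem 1). Five chosen readouts give a faithful cost function for any pure target (Theorem 3).

These results count directions and settings, not shots. Some targets need exponentially many copies under any non-adaptive single-qubit measurements [18], so the norms of the $D_j$ cannot be polynomial in general. It remains open for which circuits the resolved directions are well conditioned. The optimal constant in Theorem 3 is three, four or five, and we have not determined which.

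## A Rank at the degenerate point

**Proposition 5.** *For generic $c\in\mathbb C^N$, the image of the operator $\mathcal L$ of Eq. (4) contains every element of $\mathcal R$ of degree below $N$. Hence $\operatorname{rank}\mathcal L\ge2^N-1$.*

*Proof.* Write $\mathcal L=\sum_qc_q\partial_q+M$. The first part lowers the degree by one. The second preserves it:
$$
Mz^S=\sum_{q\in S,\ j\notin S}c_q\,z^{(S\setminus q)\cup j}.
$$
Let $M_{N,k}$ be its restriction to degree $k$. We claim that $M_{N,k}$ is generically invertible for $1\le k\le N-1$.

For $k=1$ and $k=N-1$, it is a product of $\operatorname{diag}(c)$ and the $N\times N$ matrix with zero diagonal and ones elsewhere. Both are invertible. For $2\le k\le N-2$, set $c_{N-1}=0$. The monomials containing $z_{N-1}$ then span an invariant subspace. The matrix is block triangular with diagonal blocks $M_{N-1,k-1}$ and $M_{N-1,k}$, and the claim follows by induction on $N$.

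Next take
$$
f=\log(1+E)=\sum_{S\ne\emptyset}(-1)^{|S|-1}(|S|-1)!\,z^S .
$$
Then $\partial_qf=\sum_{S\not\ni q}(-1)^{|S|}|S|!\,z^S=(1+E_q)^{-1}$. Thus $\mathcal Lf=\sum_qc_q\ne0$, and the image contains the constants.

If $p$ is homogeneous of degree $k$, with $1\le k\le N-1$, then $\mathcal LM_{N,k}^{-1}p-p$ has degree below $k$. Induction on $k$ places $p$ in the image. ∎

## B Higher local dimensions

**Proposition 6.** *For every pure state on $\bigotimes_q\mathbb C^{d_q}$, three generic product bases have no common blind direction. The floor $\rho\ge1/3$ therefore holds for all local dimensions.*

*Proof.* Let $\mathcal D_j$ be the Hermitian operators diagonal in basis $j$, and put $X_j=\mathcal D_j\psi$. We use only bases in which no amplitude vanishes. The blind space of basis $j$ is then $iX_j\cap\psi^\perp$. It suffices to find one triple with $X_1\cap X_2\cap X_3=\mathbb R\psi$.

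We induct on the total dimension, the case of dimension one being trivial. Choose a one-site orthogonal projector $P$ with $P\psi\ne0$ and $(I-P)\psi\ne0$. By induction, a generic triple of bases diagonalising $P$ works for both vectors, in their smaller spaces. For this triple,
$$
X_1\cap X_2\cap X_3=\operatorname{span}_{\mathbb R}\{\psi,P\psi\}.
$$

Suppose no triple has a smaller intersection. Its dimension is then locally constant, so it varies smoothly. Rotate the third basis by $e^{i\epsilon H}$, with $H$ Hermitian on the site of $P$. There are smooth curves $D_j(\epsilon)\in\mathcal D_j$ with $D_j(0)=P$ and
$$
D_1(\epsilon)\psi=D_2(\epsilon)\psi=e^{i\epsilon H}D_3(\epsilon)e^{-i\epsilon H}\psi .
$$
Differentiating shows that $v=i[H,P]\psi$ lies in $(X_1\cap X_2)+X_3$.

The same argument applies to each basis. For each $j$, we can thus write $v=k_j+l_j$, with $l_j\in X_j$ and $k_j$ in both of the other spaces. The vector $v-k_1-k_2-k_3$ lies in all three spaces. Hence $v$ lies in
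$$
\Sigma=(X_1\cap X_2)+(X_1\cap X_3)+(X_2\cap X_3).
$$

Any two of these summands lie in a common $X_j$, so all inner products within $\Sigma$ are real. The space $\Sigma$ is also invariant under $P$, so it contains $(I-P)v=i(I-P)HP\psi$ for every $H$. The block $(I-P)HP$ is an arbitrary complex matrix. Thus $\Sigma$ contains both $w$ and $iw$ for some $w\ne0$. Their inner product is not real, a contradiction.

The floor follows as in Theorem 2. ∎
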